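\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\pr}{Pr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ibar}{\bar{I}}

\begin{document}

\title{Birthday Capacity, Noisy R\'enyi Entropy,\\ and Zero-Error List Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon's theorem equates the best rate of a code, the best rate of a codebook with independent codewords, and a maximized information measure. This paper determines what remains of that identity under zero-error decoding with a fixed list size $L$. The three quantities become the zero-error list capacity $C_L$, the birthday capacity $B_L$ of codebooks drawn independently from an arbitrary distribution on blocks, and the regularization $\Ibar_{L+1}$ of the noisy R\'enyi entropy of Noorzad, Effros, Langberg, and Kostina. We prove that every discrete memoryless channel satisfies
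\[
 C_L\le 2B_L\le L\Ibar_{L+1}\le (L+1)B_L\le LC_L .
\]
For $L\ge3$, every triple satisfying these inequalities is realized by a channel, up to a logarithmic additive error. For $L=2$ we prove this on two faces of the cone of such triples; assuming the three-petal sunflower conjecture, we obtain the whole cone with a sublinear error. The constants are optimal for every $L$, with no assumption. In particular, the multi-letter expurgation bound, which is exact for $L=1$, can miss the capacity by a factor arbitrarily close to $L$. The union bound can miss the birthday capacity by a factor arbitrarily close to $(L+1)/2$, even after the distribution is optimized.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a vanishing probability of error is allowed, nothing is lost by drawing codewords independently at random, and mutual information gives the resulting rate \cite{Shannon48}. Noorzad, Effros, Langberg, and Kostina \cite{NELK} asked how such codebooks perform when the decoder must produce a list of at most $L$ messages that is certain to contain the transmitted one. They introduced a noisy version $I_{L+1}$ of R\'enyi entropy, and showed by a union bound that a random codebook succeeds at rates below $\frac{L}{L+1}I_{L+1}$. They also proved a converse, which matches this bound for deterministic channels.

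Their work suggests three questions about a general channel. How close can independent codewords come to the zero-error list capacity when their distribution is chosen as well as possible? Does the noisy R\'enyi entropy give the best rate of such codewords? Does it give a multi-letter formula for the capacity itself? We answer the first question with optimal constants. The answers to the other two are positive for $L=1$ and negative for every $L\ge2$, and we find the worst-case factor in each.

\subsection{The Birthday Capacity}

On a noiseless channel, a random codebook fails exactly when $L+1$ codewords coincide, as in the birthday problem. We therefore call the best rate of a codebook with independent and identically distributed (i.i.d.) codewords the \emph{birthday capacity}, and denote it by $B_L$. The letters within a codeword may be arbitrarily dependent. Let $C_L$ be the zero-error list capacity, and let $\Ibar_{L+1}$ be the supremum of the noisy R\'enyi entropy per letter over all blocklengths and distributions. This supremum is the rate guaranteed by the usual expurgation argument, which deletes one codeword from each confusable set of $L+1$ codewords.

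Theorem~\ref{thm:chain} states that
\begin{equation}\label{eq:chain}
 C_L\le 2B_L\le L\Ibar_{L+1}\le (L+1)B_L\le LC_L .
\end{equation}
For $L=1$ the two ends agree, so independent codewords achieve exactly half of the zero-error capacity of every channel. For larger $L$, the inequalities place the ratios in a rectangle:
\[
 \frac{C_L}{B_L}\in\Big[\frac{L+1}{L},\,2\Big],
 \qquad
 \frac{L\Ibar_{L+1}}{B_L}\in[2,\,L+1].
\]
Our main result, Theorem~\ref{thm:main}, implies that for $L\ge3$ the ratios attained by channels are dense in this rectangle. For $L=2$ we obtain two sides unconditionally, and the rest under the Erd\H{o}s--Rado sunflower conjecture for three petals. Those two sides already determine the range of the ratio of any two of the three quantities (Corollary~\ref{cor:ranges}).

A large gap is easy to produce in a single channel use. Suppose that there are $q$ inputs and that the output is an arbitrary $L$-set containing the input. Then all $q$ inputs form a list code, whereas the expurgation bound gives only about $q^{1/L}$ codewords. This gap disappears over many uses, since the capacity is at most $\frac1L\log q$ \cite{BW}. The reason is that $L+1$ codewords can be confused through different pairs at different times. We construct a channel on which a well-chosen code makes the same pair responsible at nearly all times. The inputs are leaves of a tree, and the channel selects a pair, and a test to apply, from the shape of the subtree that they span. Every input distribution produces the selecting shape often enough to keep its noisy R\'enyi entropy small.

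\subsection{Prior Works}

Zero-error capacity is due to Shannon \cite{Shannon56}. Its list version was studied by Elias \cite{Elias}, who showed that random coding becomes optimal for a fixed channel as $L\to\infty$, and by K\"orner and Marton \cite{KM90}. The identity $\Ibar_2=C_1$ is due to Korn \cite{Korn}. It also follows from the Motzkin--Straus theorem \cite{MS}, whose relation to $I_2$ is described in \cite[Appendix A]{NELK}.

Guruswami, Mosheiff, Resch, Silas, and Wootters \cite{GMRSW} proved that the first-moment bound is the exact threshold rate of a uniformly random code for a broad class of symmetric properties, including perfect hashing. Our results concern arbitrary distributions on blocks, where the first-moment bound is no longer exact. Such distributions are important in practice. For ternary perfect hashing, both the lower bound of K\"orner and Marton \cite{KM88} and its recent improvement by Sun and Ge \cite{SunGe} are lower bounds on $\Ibar_3$. Bhandari and Khetan \cite{BK} point out that deleting close pairs before confusable triples can do better for a given ensemble. We also delete close pairs, and we prove that on our channels no distribution lets the usual expurgation bound catch up.

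Our description of the failure probability of a fixed ensemble, Proposition~\ref{prop:threshold}, is a preliminary tool. It is a bounded-size case of the expectation-threshold principle \cite{KK,PP}, and its second-moment step is the section lemma of Lata{\l}a and Zinn \cite{LZ}. The channel construction borrows two familiar devices. Classifying tuples by the shape of a subtree comes from the stepping-up method of Ramsey theory \cite{EHR}. Describing one string by its first disagreement with another is the device of Cole and Vishkin \cite{CV}.

Section~\ref{sec:model} contains the definitions, Section~\ref{sec:results} the main results, and Section~\ref{sec:tree} the construction. All proofs are collected in Section~\ref{sec:proofs}.

\section{Zero-Error List Codes and Noisy R\'enyi Entropy}\label{sec:model}

Fix an integer $L\ge1$ and set
\[
 k:=L+1 .
\]
Logarithms are binary, and $[M]:=\{1,\dots,M\}$. A channel $(\X,W(y|x),\mathcal{Y})$ has finite alphabets, and $W^n$ is its memoryless extension. We write $P^j$ for the product of $j$ copies of a distribution $P$.

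A tuple $(x_1,\dots,x_k)\in\X^k$ is \emph{confusable} if some $y$ satisfies $W(y|x_i)>0$ for all $i$. Entries may repeat, and constant tuples are always confusable. In the language of \cite{NELK}, a tuple is confusable when its entries do not form an edge of the distinguishability hypergraph $G(W)$. A tuple of words is confusable for $W^n$ exactly when its letters are confusable at every time.

A map $f\colon[M]\to\X$ is a \emph{zero-error list code} if no $k$ distinct messages are mapped to a confusable tuple. This is equivalent to the existence of a decoder with lists of size $L$ that never errs \cite[Proposition 2]{NELK}. Let $N(W)$ be the largest $M$ for which such a code exists. The zero-error list capacity is
\[
 C_L(W):=\limsup_{n\to\infty}\frac1n\log N(W^n).
\]

Let $\varepsilon_M(W,P)$ be the probability that $M$ i.i.d.\ samples from $P$ fail to form a zero-error list code. The birthday capacity is
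\[
 B_L(W):=\sup\Big\{\limsup_{n\to\infty}\frac1n\log M_n \;\Big|\;
 \lim_{n\to\infty}\varepsilon_{M_n}(W^n,P_n)=0\Big\},
\]
where the supremum is over sequences of positive integers $M_n$ and distributions $P_n$ on $\X^n$.

Finally, let $\lambda(W,P)$ be the probability that $k$ i.i.d.\ samples from $P$ are confusable. The noisy R\'enyi entropy of \cite{NELK} is
\[
 I_{L+1}(G(W),P)=-\frac1L\log\lambda(W,P).
\]
Set $\lambda(W):=\min_P\lambda(W,P)$. Product distributions show that $\lambda(W^n)$ is submultiplicative in $n$. By Fekete's lemma, we may define
\begin{equation}\label{eq:Ibar}
 \Ibar_{L+1}(W):=\lim_{n\to\infty}\frac{-\log\lambda(W^n)}{nL}
 =\sup_{n\ge1}\frac{-\log\lambda(W^n)}{nL}.
\end{equation}
Optimizing the sufficient condition in \cite[Theorem 4]{NELK} over all sequences $(P_n)$ gives the rate $\frac{L}{L+1}\Ibar_{L+1}(W)$. We call this the \emph{union-bound rate}.

\section{Random Codebooks with Optimal Distributions}\label{sec:results}

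The union bound is wasteful when many confusable tuples contain the same unlikely subtuple. To account for this, define a \emph{cover} of $W$ to be a sequence $\F=(\F_1,\dots,\F_k)$ with two properties. Each $\F_j\subseteq\X^j$ is closed under permutations of the entries, and every confusable $k$-tuple has a subtuple, possibly itself, in some $\F_j$. For real $z>0$, let
\[
 \Phi_z(W,P):=\min_{\F}\sum_{j=1}^k z^jP^j(\F_j).
\]
There are finitely many covers, so $\Phi$ is continuous in $(z,P)$. Moreover,
\begin{equation}\label{eq:scaling}
 \theta^k\Phi_z\le\Phi_{\theta z}\le\theta\,\Phi_z
 \qquad(0<\theta\le1).
\end{equation}
Let $\tau(W)$ be the largest $z$ such that $\Phi_z(W,P)\le1$ for some $P$. This maximum exists and lies in $[1,|\X|]$. Indeed, $\Phi_1\le1$, and the need to cover the constant tuple of a most likely input gives $\Phi_z\ge\min_j(z/|\X|)^j$.

\begin{prop}\label{prop:threshold}
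For every channel $W$, distribution $P$, and integer $M\ge k$,
\begin{equation}\label{eq:threshold}
 \frac{\min\{1,\Phi_M(W,P)\}}{k(4k)^k}\le\varepsilon_M(W,P)\le\Phi_M(W,P).
\end{equation}
Thus, for any distributions $P_n$ and integers $M_n\ge k$, we have $\varepsilon_{M_n}(W^n,P_n)\to0$ if and only if $\Phi_{M_n}(W^n,P_n)\to0$. Furthermore,
\begin{equation}\label{eq:Btau}
 B_L(W)=\limsup_{n\to\infty}\frac1n\log\tau(W^n).
\end{equation}
\end{prop}

Formula \eqref{eq:Btau} lets us compare the three rates.

\begin{thm}\label{thm:chain}
For every $L\ge1$ and every channel $W$,
\[
 C_L(W)\le 2B_L(W)\le L\Ibar_{L+1}(W)\le(L+1)B_L(W)\le LC_L(W).
\]
In particular, $B_1(W)=\frac12C_1(W)$.
\end{thm}

The third inequality is the union bound of \cite{NELK}, and the first is the ordinary birthday bound applied to a good code. The other two are converses for random codebooks.

Our main theorem shows that these inequalities are complete. One of its cases uses the following statement, which is the three-petal case of the sunflower conjecture of Erd\H{o}s and Rado \cite{ER}.
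\begin{quote}
(S) There is a constant $\kappa\ge1$ such that, for every $w\ge1$, any family of more than $\kappa^w$ sets of size $w$ contains three distinct sets whose pairwise intersections are equal.
\end{quote}
A proof of the conjecture in a preprint by OpenAI is reported in \cite{Sunflowers}. We have not checked that proof, and so we keep (S) as an explicit assumption wherever it is used.

\begin{thm}\label{thm:main}
Let $L\ge2$, and let $C,B,I$ be nonnegative numbers with
\begin{equation}\label{eq:cone}
 C\le2B\le LI\le(L+1)B\le LC.
\end{equation}
In each of the following cases, there is a channel $W$ such that
\[
 |C_L(W)-C|\le\Delta,\qquad |B_L(W)-B|\le\Delta,\qquad |\Ibar_{L+1}(W)-I|\le\Delta .
\]

(i) $L\ge3$ and $\Delta=K\log(2+C)$.

(ii) $L=2$, either $C=2B$ or $2I=3B$, and $\Delta=K\log(2+C)$.

(iii) $L=2$, statement (S) holds, and $\Delta=K(1+C^{2/3})$.

\noindent The constant $K$ depends only on $L$ and, in (iii), on $\kappa$.
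\end{thm}

The next corollary does not depend on (S).

\begin{cor}\label{cor:ranges}
Fix $L\ge1$, and let $W$ range over all channels with $C_L(W)>0$. The closures of the sets of values of
\[
 \frac{B_L(W)}{C_L(W)},\qquad
 \frac{C_L(W)}{\Ibar_{L+1}(W)},\qquad
 \frac{B_L(W)}{\frac{L}{L+1}\Ibar_{L+1}(W)}
\]
are, respectively,
\[
 \Big[\frac12,\frac{L}{L+1}\Big],\qquad [1,L],\qquad \Big[1,\frac{L+1}{2}\Big].
\]
\end{cor}

Thus Korn's formula $C_1=\Ibar_2$ fails to extend to any list size $L\ge2$. For $L\ge3$, there are even channels on which an i.i.d.\ codebook with no expurgation at all beats the multi-letter expurgation bound, by a factor arbitrarily close to $L/2$. A consequence for error exponents is given in the Appendix.

\section{The Tree Channel}\label{sec:tree}

In this section $L\ge2$. For strings $a,a'$ of length $D$ over any alphabet, let $d(a,a')\in\{0,\dots,D\}$ be the length of their longest common prefix. We call it their \emph{depth}.

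Each string $a$ partitions all strings into \emph{branches}. One branch is $\{a\}$. Two other strings lie in the same branch if they first disagree with $a$ in the same position and have the same symbol there. Over the alphabet $[T]$, the number of branches of $a$ is $D(T-1)+1\le DT$.

We use two shapes of tuples of strings. Repeated strings are allowed in both.
\begin{itemize}
\item A tuple $(a_1,\dots,a_j)$, $j\ge2$, is a \emph{comb} if, for each $i\le j-2$, the strings $a_{i+1},\dots,a_j$ lie in one branch of $a_i$.
\item For $k\ge4$, a tuple $(a_1,\dots,a_k)$ is a \emph{fork} if $a_1,a_2$ lie in one branch of $a_3$, and $a_3,\dots,a_k$ lie in one branch of $a_1$. For $k=3$, we instead call $(a_1,a_2,a_3)$ a fork if its three pairwise depths are equal.
\end{itemize}

Choose positive integers $g,h,r,\gamma$ with $g\le h$ and $r\ge\binom k2$, and set
\begin{equation}\label{eq:parameters}
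 T:=3r2^\gamma,\qquad D:=\Big\lceil\frac{rh}{\gamma}\Big\rceil,\qquad
 J:=DT,\qquad \eta:=\frac1r\binom k2 .
\end{equation}
The \emph{tree channel} $V$ has input alphabet
\[
 \X=[T]^D\times[2^h]\times[2^g].
\]
We call the three components of an input its \emph{address}, \emph{color}, and \emph{tag}. The outputs are the ordered $k$-tuples of inputs that pass at least one of two tests.
\begin{itemize}
\item \emph{Color test:} the addresses form a comb, and the last two colors are equal.
\item \emph{Tag test:} the addresses form a fork, and all $k$ tags are equal.
\end{itemize}
On input $x$, the channel emits a uniformly random output among those that have $x$ as an entry. Such an output exists, because $(x,\dots,x)$ passes the color test.

Every tuple that passes a test is confusable. Conversely, if $k$ \emph{distinct} inputs are confusable, then some ordering of them passes a test.

\begin{prop}\label{prop:tree}
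The tree channel has the following properties.

(i) $L\Ibar_{L+1}(V)\le h+\binom L2\log J$.

(ii) $C_L(V)\ge(1-\eta)g-1$ and $B_L(V)\ge(1-\eta)\min\{h/2,\,Lg/k\}-1$.

(iii) If $L\ge3$, then $C_L(V)\le g+\log J$. If $L=2$ and (S) holds, then $C_2(V)\le g+D\log\kappa$.
\end{prop}

For example, take $L=2$, $g=h=100$, $r=300$, and $\gamma=1$. Then $J<2^{26}$, so $C_2(V)\ge98$ and $\Ibar_3(V)<63$. Theorem~\ref{thm:chain} gives $B_2(V)\ge49$, while the union-bound rate is below $42$.

Tree channels approach the face $LI=2B$ of the cone \eqref{eq:cone}. We reach the other points by adding noiseless letters. Let $U_u$ be the noiseless channel on $u$ letters. Let $V\oplus U_u$ be the sum channel \cite{Shannon56}, in which the two channels have disjoint input alphabets and disjoint output alphabets, and the sender may use either at each time.

\begin{lem}\label{lem:sum}
Let $V$ be any channel, and let $R$ be any one of $C_L$, $\frac kLB_L$, and $\Ibar_{L+1}$. Then
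\[
 \max\{R(V),\log u\}\le R(V\oplus U_u)\le\max\{R(V),\log u\}+1 .
\]
\end{lem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:threshold}}

\textbf{Upper Bound.} Fix a cover. If the codebook fails, then for some $j$ the codewords of $j$ distinct messages form a tuple in $\F_j$. Hence $\varepsilon_M\le\sum_j\binom MjP^j(\F_j)$, and so $\varepsilon_M\le\Phi_M$. This holds for all $M\ge1$.

\textbf{Lower Bound.} Let $m:=\lfloor M/k\rfloor\ge M/(2k)$. For $0\le j\le k$, call $s\in\X^j$ \emph{risky} if the codebook consisting of the entries of $s$ and $(k-j)m$ i.i.d.\ samples fails with probability at least $2^{j-k}$. A $k$-tuple is risky exactly when it is confusable.

If the empty tuple is risky, then $\varepsilon_M\ge2^{-k}$ and we are done. Otherwise, let $\F_j$ consist of the risky $j$-tuples that have no risky proper subtuple. These sets form a cover.

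Fix $j\in[k]$. For $0\le i\le j$ and $s\in\X^i$, define
\[
 \mu(s):=m^{j-i}P^{j-i}\big(\{s':(s,s')\in\F_j\}\big).
\]
We show by downward induction on $i$ that $\mu(s)\le1$. For $i=j$, $\mu(s)$ is the indicator of $\F_j$. Let $i<j$, set $a:=j-i$, and assume the claim for longer tuples.

Draw $a$ independent groups of $m$ samples. Let $Z$ count the ways to select one sample from each group so that the selected tuple $s'$ satisfies $(s,s')\in\F_j$. Then $\mathbb{E}[Z]=\mu(s)$. Condition on the values $s'$ of one selection, and fix $S\subseteq[a]$. Consider the selections that use the same sample as this one in exactly the groups in $S$. By the symmetry of $\F_j$, the expected number of them counted by $Z$ is at most $\mu(s,s'_S)$. This equals $\mu(s)$ when $S$ is empty and is at most $1$ otherwise. Therefore
\[
 \mathbb{E}[Z^2]\le\mu(s)\big(\mu(s)+2^a-1\big),
\]
and the Cauchy--Schwarz inequality gives
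\[
 \pr\{Z>0\}\ge\frac{\mu(s)}{\mu(s)+2^a-1}\ge2^{-a}\min\{1,\mu(s)\}.
\]
When $Z>0$, a risky $j$-tuple is present, and $(k-j)m$ further samples cause failure with probability at least $2^{j-k}$. Thus
\begin{equation}\label{eq:risky}
 \pr\{s\text{ together with }(k-i)m\text{ samples fails}\}
 \ge2^{i-k}\min\{1,\mu(s)\}.
\end{equation}
If $\mu(s)>1$, then $s$ is risky by \eqref{eq:risky}, and it is also a proper subtuple of a member of $\F_j$. This contradiction completes the induction.

For the empty tuple, \eqref{eq:risky} now gives $\varepsilon_M\ge2^{-k}m^jP^j(\F_j)$. Consequently,
\[
 \Phi_M\le\sum_{j=1}^k(2k)^jm^jP^j(\F_j)\le k(4k)^k\varepsilon_M ,
\]
which proves \eqref{eq:threshold}.

It remains to prove \eqref{eq:Btau}. If $\varepsilon_{M_n}(W^n,P_n)\to0$, then \eqref{eq:threshold} gives $M_n\le\max\{k,\tau(W^n)\}$ for large $n$. Conversely, let $P_n$ attain $\tau(W^n)$, and take $M_n=\max\{1,\lfloor\tau(W^n)/n\rfloor\}$. Then $M_n\ge\tau(W^n)/(2n)$. The failure probability is zero if $M_n=1$, and otherwise it is at most $1/n$ by the upper bound and \eqref{eq:scaling}. \hfill$\square$

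\subsection{Proof of Theorem~\ref{thm:chain}}

Write $N,\tau,\lambda$ for $N(W),\tau(W),\lambda(W)$. We prove that
\begin{equation}\label{eq:oneshot}
 N\le L\tau^2,\qquad \tau^2\le\frac{3^k}{\lambda},\qquad
 \frac1\lambda\le\tau^k,\qquad \tau^k\le(8N)^L .
\end{equation}
The theorem follows by applying \eqref{eq:oneshot} to $W^n$ and using \eqref{eq:Ibar} and \eqref{eq:Btau}.

For the first inequality, take a code with $N$ messages, and let $P$ be the distribution of the codeword of a uniform message. No input serves more than $L$ messages, so $\sum_xP(x)^2\le L/N$. A confusable tuple must have a repeated entry or an entry outside the code. Hence the inputs outside the code, together with the pairs $(x,x)$, form a cover. It follows that $\Phi_z(W,P)\le z^2L/N$, and so $\tau^2\ge N/L$.

For the third inequality, the confusable $k$-tuples themselves form a cover. Thus $\Phi_z(W,P)\le z^k\lambda(W,P)$ for every $P$.

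The second and fourth inequalities are immediate if $\tau\le2$. Assume $\tau>2$, and choose a distribution and a cover with
\begin{equation}\label{eq:optimalcover}
 \sum_{j=1}^k\tau^jP^j(\F_j)\le1 .
\end{equation}
Then $P(\F_1)\le1/2$. Let $P'$ be $P$ conditioned on the complement of $\F_1$, so that $P'\le2P$. A union bound over subtuples gives
\[
 \lambda\le\lambda(W,P')\le\sum_{j=2}^k\binom kj2^j\tau^{-j}\le3^k\tau^{-2},
\]
which is the second inequality.

Finally, draw $M:=\lfloor\tau^{k/L}/2\rfloor\ge\tau^{k/L}/4$ codewords from $P$. By \eqref{eq:optimalcover}, the expected number of sets of messages whose codewords form a tuple of the cover is at most
\[
 \sum_{j=1}^kM^jP^j(\F_j)\le\max\Big\{\frac M\tau,\Big(\frac M\tau\Big)^k\Big\}\le\frac M2 .
\]
Fix a codebook with at most $M/2$ such sets, and delete one message from each. What remains is a zero-error list code. Hence $N\ge M/2\ge\tau^{k/L}/8$. \hfill$\square$

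\subsection{Proof of Theorem~\ref{thm:main}}

We use Proposition~\ref{prop:tree} and Lemma~\ref{lem:sum}, which are proved below. The \emph{triple} of a channel is $(C_L,B_L,\Ibar_{L+1})$. Implied constants depend only on $L$ and, in case (iii), on $\kappa$.

\textbf{Cases (i) and (iii).} Set $g=\lceil C\rceil+1$ and $h=\lceil2B\rceil+1$. By \eqref{eq:cone},
\[
 g\le h\le2C+2,\qquad \min\{h/2,\,Lg/k\}\ge B .
\]
In case (i), take $\gamma=1$, $r=\binom k2h$, and $\delta=\log(2+C)$. Then $\eta h=1$ and $J=6\binom k2^2h^3$, so $\log J=O(\delta)$. In case (iii), take $\gamma=\lceil h^{2/3}\rceil$, $r=3\lceil h^{1/3}\rceil$, and $\delta=1+C^{2/3}$. Then $\eta h$, $D$, and $\log J$ are all $O(\delta)$.

In both cases, Parts (ii) and (iii) of Proposition~\ref{prop:tree} give $C_L(V)=C+O(\delta)$. Parts (i) and (ii), combined with Theorem~\ref{thm:chain}, give
\[
 2B-O(\delta)\le2B_L(V)\le L\Ibar_{L+1}(V)\le2B+O(\delta).
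\]
Thus the triple of $V$ is within $O(\delta)$ of $(C,B,2B/L)$. Let $W=V\oplus U_u$, where $u=\lceil2^I\rceil$. By Lemma~\ref{lem:sum}, the triple of $W$ is within $O(\delta)$ of
\[
 \big(\max\{C,I\},\ \max\{B,LI/k\},\ \max\{2B/L,I\}\big).
\]
By \eqref{eq:cone}, this is $(C,B,I)$.

\textbf{Case (ii).} Take $g=h=\lceil C\rceil+1$, $\gamma=1$, $r=3h$, and $\delta=\log(2+C)$. Parts (i) and (ii) of Proposition~\ref{prop:tree} and Theorem~\ref{thm:chain} give
\[
 h-2\le C_2(V)\le2B_2(V)\le2\Ibar_3(V)\le h+\log J .
\]
The triple of $V$ is therefore within $O(\delta)$ of $(C,C/2,C/2)$. With $u=\lceil2^I\rceil$, the triple of $V\oplus U_u$ is within $O(\delta)$ of
\[
 \big(C,\ \max\{C/2,\,2I/3\},\ I\big).
\]
Both $C/2$ and $2I/3$ are at most $B$, and by assumption one of them equals $B$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:ranges}}

Theorem~\ref{thm:chain} places the three ratios in the stated intervals, which are single points when $L=1$. Let $L\ge2$. Take a positive triple satisfying \eqref{eq:cone} with $C=2B$ or $LI=kB$, and scale it by a factor tending to infinity. By Parts (i) and (ii) of Theorem~\ref{thm:main}, its ratios are limits of ratios of channels.

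On the face $LI=kB$, the ratio $B/C$ takes every value in $[1/2,L/k]$, and $C/I$ takes every value in $[1,2L/k]$. On the face $C=2B$, the ratio $C/I$ takes every value in $[2L/k,L]$, and $kB/(LI)$ takes every value in $[1,k/2]$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tree}}

A word $x\in\X^n$ partitions $\X^n$ into \emph{cells}. Two words lie in the same cell of $x$ if, at every time, their addresses lie in the same branch of the address of $x$. There are at most $J^n$ cells.

(i) For $2\le j\le k$, say that $j$ words are \emph{linked} if at every time their addresses form a comb and the last two colors agree. Let $q_j$ be the infimum, over all distributions on $\X^n$, of the probability that $j$ i.i.d.\ words are linked.

Every pair of addresses is a comb, and there are $2^{hn}$ color words. Hence $q_2\ge2^{-hn}$. For $j\ge3$, the words $x_1,\dots,x_j$ are linked exactly when $x_2,\dots,x_j$ lie in one cell of $x_1$ and are themselves linked. Fix a distribution $P$ and condition on $x_1$. Given that the other words all lie in a particular cell $H$, they are i.i.d.\ with distribution $P(\cdot\,|H)$. The conditional probability that all $j$ words are linked is therefore at least
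\[
 \sum_HP(H)^{j-1}q_{j-1}\ge J^{-n(j-2)}q_{j-1},
\]
by convexity. Thus $q_j\ge J^{-n(j-2)}q_{j-1}$. A linked $k$-tuple passes the color test at every time, so
\[
 \lambda(V^n)\ge q_k\ge2^{-hn}J^{-n(1+2+\dots+(k-2))}=2^{-hn}J^{-n\binom L2}.
\]
This proves (i).

(ii) We begin with the properties of the two shapes that keep the tests apart.

\begin{lem}\label{lem:shapes}
Consider $k$ distinct strings of length $D$ over any alphabet.

(a) Whether a given ordering is a comb, or a fork, depends only on the pairwise depths.

(b) In a comb, the last two strings are the unique pair of maximum depth.

(c) If some ordering is a comb, then no ordering is a fork.
\end{lem}

\begin{proof}
Let $a,a',a''$ be distinct. Then $a'$ and $a''$ lie in one branch of $a$ if and only if $d(a',a'')>d(a,a')$, and in that case $d(a,a')=d(a,a'')$. This proves (a).

Let $(a_1,\dots,a_k)$ be a comb, and let $i<j$ with $i\le k-2$. Choose $j'>i$ with $j'\ne j$. Then $d(a_j,a_{j'})>d(a_i,a_j)$. So no pair other than the last can have maximum depth, which proves (b).

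For $k=3$, (c) follows from (b). Let $k\ge4$. The first string of a comb has the same depth with all the others. In a fork,
\[
 d(a_1,a_2)>d(a_1,a_3)=d(a_2,a_3),
\]
and $d(a_j,a_{j'})>d(a_j,a_1)$ for all distinct $j,j'\ge3$. Hence no string of a fork has the same depth with all the others.
\end{proof}

We next define the codeword distribution. Let $s=\lceil n/r\rceil$. The fraction of words in $[T]^n$ that agree with a given word in at least $s$ positions is at most
\[
 \binom nsT^{-s}\le\Big(\frac{er}{T}\Big)^s\le2^{-\gamma n/r}.
\]
The greedy argument of Gilbert and Varshamov therefore gives a set $\A\subseteq[T]^n$, with $|\A|\ge2^{\gamma n/r}$, in which distinct words agree in fewer than $n/r$ positions.

A \emph{seed} is a string $\sigma=(\sigma_1,\dots,\sigma_D)\in\A^D$. By \eqref{eq:parameters}, there are at least $2^{hn}$ seeds. A seed assigns to time $t$ the address
\[
 \big(\sigma_1(t),\dots,\sigma_D(t)\big)\in[T]^D .
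\]
Let $P_n$ be the distribution of the word obtained from a uniform seed, a uniform color word, and a uniform tag word, chosen independently. A word in the support of $P_n$ determines its seed.

\begin{lem}\label{lem:structure}
If $k$ words in the support of $P_n$ are confusable for $V^n$, then at least one of the following holds.

(a) Two of the words have the same seed.

(b) Two of the words have equal colors at $(1-\eta)n$ or more times.

(c) At $(1-\eta)n$ or more times, all $k$ tags are equal.
\end{lem}

\begin{proof}
Assume that the seeds are distinct, and regard them as strings of length $D$ over the alphabet $\A$. Suppose that two seeds have depth $d<D$. At every time, their addresses agree in the first $d$ symbols. The next symbols are letters of two different words of $\A$, and so they agree at fewer than $n/r$ times. At all other times the addresses have depth exactly $d$.

Call a time \emph{faithful} if every pair of addresses has the same depth as the corresponding pair of seeds. There are at least $n-\binom k2n/r=(1-\eta)n$ faithful times. At a faithful time the $k$ letters are distinct and confusable, so some ordering of them passes a test. By Lemma~\ref{lem:shapes}(a), an ordering of the addresses at a faithful time is a comb, or a fork, exactly when the same ordering of the seeds is.

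Suppose that some ordering of the seeds is a comb. By Lemma~\ref{lem:shapes}(c), the tag test cannot be passed at a faithful time, so the color test is passed at each of them. By Lemma~\ref{lem:shapes}(b), it always compares the same two words, namely those whose seeds have maximum depth. This gives (b). If no ordering of the seeds is a comb, then the tag test is passed at every faithful time, which gives (c).
\end{proof}

Draw $M$ codewords independently from $P_n$. Since there are $2^n$ sets of times, Lemma~\ref{lem:structure} gives
\[
 \varepsilon_M(V^n,P_n)\le M^2\big(2^{-hn}+2^{n-(1-\eta)hn}\big)+M^k2^{n-(1-\eta)Lgn}.
\]
Let $R=(1-\eta)\min\{h/2,Lg/k\}-1$. If $R>0$ and $M=\lfloor2^{nR}\rfloor$, the right-hand side is at most $3\cdot2^{-n}$. Hence $B_L(V)\ge R$, which is also true trivially if $R\le0$.

For the bound on $C_L(V)$, call two words \emph{close} if they have the same seed, or equal colors at $(1-\eta)n$ or more times, or equal tags at $(1-\eta)n$ or more times. By Lemma~\ref{lem:structure}, every confusable tuple in the support of $P_n$ contains a close pair. Since $g\le h$, two independent samples are close with probability
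\[
 \pi\le3\cdot2^{n-(1-\eta)gn}.
\]
Among $M=\lfloor1/\pi\rfloor$ samples, the expected number of close pairs is at most $M/2$. Fix an outcome with at most this many, and delete one word from each close pair. This leaves a zero-error list code of size at least $M/2\ge1/(4\pi)$. Thus $C_L(V)\ge(1-\eta)g-1$.

(iii) Suppose first that $L\ge3$. Consider any codebook with more than $2k(2^gJ)^n$ messages. There is a set $S$ of more than $2kJ^n$ messages whose codewords have the same tag word. For $m,m'\in S$, let $H(m|m')$ be the set of messages in $S$ whose codewords lie in the same cell of the codeword of $m'$ as the codeword of $m$.

For a fixed $m'$, at most $LJ^n$ messages $m$ satisfy $|H(m|m')|<k$. The total number of ordered pairs with this property is therefore at most
\[
 LJ^n|S|<\binom{|S|}{2}.
\]
So there are distinct $m_1,m_3\in S$ such that both $H(m_1|m_3)$ and $H(m_3|m_1)$ have at least $k$ elements. Choose
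\[
 m_2\in H(m_1|m_3)\setminus\{m_1,m_3\},
\]
and then choose distinct
\[
 m_4,\dots,m_k\in H(m_3|m_1)\setminus\{m_1,m_2,m_3\}.
\]
At every time, the addresses of these $k$ messages form a fork and their tags are equal. Their codewords are thus confusable. We conclude that $N(V^n)\le2k(2^gJ)^n$.

Now let $L=2$ and assume (S). In a codebook with more than $2(2^g\kappa^D)^n$ messages, more than $2\kappa^{Dn}$ messages share a tag word. If three of them also share an address word, they pass the tag test at every time. Otherwise these messages have more than $\kappa^{Dn}$ distinct address words. Associate with an address word $(a_1,\dots,a_n)$ the set
\[
 \big\{(t,p): t\in[n],\ p\text{ is a nonempty prefix of }a_t\big\}.
\]
This set has $Dn$ elements and determines the address word. In the intersection of two such sets, the number of elements with first entry $t$ is the depth of the two addresses at time $t$. By (S), there are three messages whose three pairwise depths are equal at every time. They pass the tag test at every time, so $N(V^n)\le2(2^g\kappa^D)^n$. \hfill$\square$

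\subsection{Proof of Lemma~\ref{lem:sum}}

The noiseless channel has $N(U_u^n)=Lu^n$ and $\lambda(U_u^n)=u^{-Ln}$. Together with Theorem~\ref{thm:chain}, this gives $R(U_u)=\log u$ for all three choices of $R$. The lower bound follows by using only one summand.

For the upper bound, let $\psi$ be $N$, $\tau^{k/L}$, or $\lambda^{-1/L}$, according to the choice of $R$. Then $R(W)=\limsup_n\frac1n\log\psi(W^n)$. We claim that a sum $W'$ of finitely many channels $W_v$ satisfies
\begin{equation}\label{eq:subadditive}
 \psi(W')\le\sum_v\psi(W_v).
\end{equation}
This is clear for $N$. For the other two choices, we use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
 \sum_vp_v^k\,y_v^{-L}\ge\Big(\sum_vy_v\Big)^{-L},
\end{equation}
valid for a probability vector $(p_v)$ and positive numbers $y_v$.

Given an input distribution $P$ of $W'$, let $p_v$ be the mass of the inputs of $W_v$. When $p_v>0$, let $P_v$ be the conditional distribution on those inputs. We have $\lambda(W',P)\ge\sum_vp_v^k\lambda(W_v)$, and \eqref{eq:holder} proves \eqref{eq:subadditive} for $\lambda^{-1/L}$.

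Next, let $P$ attain $\tau:=\tau(W')$, and write $\tau_v:=\tau(W_v)$. Restricting an optimal cover to each summand gives
\[
 \sum_{v:p_v>0}\Phi_{\tau p_v}(W_v,P_v)\le1 .
\]
In particular, $\tau p_v\le\tau_v$. By continuity and the maximality of $\tau_v$, we have $\Phi_{\tau_v}(W_v,P_v)\ge1$. Hence \eqref{eq:scaling} and \eqref{eq:holder} give
\[
 1\ge\sum_v\Big(\frac{\tau p_v}{\tau_v}\Big)^k\ge\tau^k\Big(\sum_v\tau_v^{k/L}\Big)^{-L}.
\]
This completes the proof of \eqref{eq:subadditive}.

The channel $(V\oplus U_u)^n$ is a sum containing $\binom nju^{n-j}$ copies of $V^j$ for each $0\le j\le n$, where $V^0$ has a single input. For every $\rho>R(V)$, there is a constant $A$ such that $\psi(V^j)\le A2^{\rho j}$ for all $j\ge0$. By \eqref{eq:subadditive},
\[
 \psi\big((V\oplus U_u)^n\big)\le A(2^\rho+u)^n .
\]
Taking growth rates and letting $\rho$ decrease to $R(V)$ proves the lemma. \hfill$\square$

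\section{Conclusion}

With the best choice of distribution, independent codewords achieve between $1/2$ and $L/(L+1)$ of the zero-error list capacity, and neither constant can be improved. The regularized noisy R\'enyi entropy determines both the capacity and the birthday capacity when $L=1$. For $L\ge2$, it determines them only within factors of $L$ and $(L+1)/2$, respectively. For $L\ge3$ we have found all limiting joint ratios of the three quantities. For $L=2$, our joint description beyond two faces of the cone relies on (S). The channels that we construct have large alphabets, and our results do not decide whether $C_L=\Ibar_{L+1}$ for particular small channels, such as that of ternary perfect hashing.

\section*{Appendix\\Connection to the Expurgated Exponent}

Gallager's expurgated bound extends to list decoding; see \cite{Merhav,BD}. Applied to $W^n$ and normalized, it gives the exponent
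\[
 E^{(n)}_{\mathrm{ex}}(R)=\sup_{\rho\ge1}\max_P\Bigg\{
 -\frac\rho n\log\mathbb{E}\Bigg[\Big(\sum_{y\in\mathcal{Y}^n}\prod_{i=1}^kW^n(y|X_i)^{1/k}\Big)^{1/\rho}\Bigg]-\rho LR\Bigg\},
\]
where $X_1,\dots,X_k$ are i.i.d.\ with distribution $P$ on $\X^n$. Let $w$ be the smallest positive transition probability of $W$. The inner sum is at least $w^n$ whenever the words are confusable. By \eqref{eq:Ibar}, the expression in braces is thus at most
\[
 \log\frac1w+\rho L\big(\Ibar_{L+1}(W)-R\big).
\]
Consequently, $\sup_nE^{(n)}_{\mathrm{ex}}(R)\le\log(1/w)$ for all $R\ge\Ibar_{L+1}(W)$. On the other hand, every rate below $C_L(W)$ is achieved with zero error at infinitely many blocklengths. By Corollary~\ref{cor:ranges}, for every $L\ge2$ and $\epsilon>0$, there is a channel on which the multi-letter expurgated exponent stays finite throughout the range
\[
 \Big(\frac1L+\epsilon\Big)C_L(W)\le R<C_L(W),
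\]
although zero error is achievable there.

\begin{thebibliography}{99}

\bibitem{Shannon48}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.

\bibitem{NELK}
P.~Noorzad, M.~Effros, M.~Langberg, and V.~Kostina, ``The birthday problem and zero-error list codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021. Statement numbers refer to the February 2018 version, arXiv:1802.04719.

\bibitem{BW}
S.~R. Blackburn and P.~R. Wild, ``Optimal linear perfect hash families,'' \emph{J. Combin. Theory Ser. A}, vol.~83, 1998.

\bibitem{Shannon56}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, 1956.

\bibitem{Elias}
P.~Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.

\bibitem{KM90}
J.~K\"orner and K.~Marton, ``On the capacity of uniform hypergraphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.

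\bibitem{Korn}
I.~Korn, ``On the lower bound of zero-error capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.

\bibitem{MS}
T.~S. Motzkin and E.~G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, 1965.

\bibitem{GMRSW}
V.~Guruswami, J.~Mosheiff, N.~Resch, S.~Silas, and M.~Wootters, ``Sharp threshold rates for random codes,'' arXiv:2009.04553, 2020.

\bibitem{KM88}
J.~K\"orner and K.~Marton, ``New bounds for perfect hashing via information theory,'' \emph{European J. Combin.}, vol.~9, 1988.

\bibitem{SunGe}
Y.~Sun and G.~Ge, ``Perfect matchings and trifferent codes,'' arXiv:2612.20852, 2026.

\bibitem{BK}
S.~Bhandari and A.~Khetan, ``Constructions and upper bounds for trifferent codes,'' arXiv:2611.33212, 2026.

\bibitem{KK}
J.~Kahn and G.~Kalai, ``Thresholds and expectation thresholds,'' \emph{Combin. Probab. Comput.}, vol.~16, 2007.

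\bibitem{PP}
J.~Park and H.~T. Pham, ``A proof of the Kahn--Kalai conjecture,'' \emph{J. Amer. Math. Soc.}, vol.~37, 2024.

\bibitem{LZ}
R.~Lata{\l}a and J.~Zinn, ``Necessary and sufficient conditions for the strong law of large numbers for $U$-statistics,'' \emph{Ann. Probab.}, vol.~28, 2000; arXiv:math/9901068.

\bibitem{EHR}
P.~Erd\H{o}s, A.~Hajnal, and R.~Rado, ``Partition relations for cardinal numbers,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~16, 1965.

\bibitem{CV}
R.~Cole and U.~Vishkin, ``Deterministic coin tossing with applications to optimal parallel list ranking,'' \emph{Inf. Control}, vol.~70, 1986.

\bibitem{ER}
P.~Erd\H{o}s and R.~Rado, ``Intersection theorems for systems of sets,'' \emph{J. London Math. Soc.}, vol.~35, 1960.

\bibitem{Sunflowers}
``Sunflowers and friends: New bounds via quasi-additivity,'' preprint, arXiv:2612.41326.

\bibitem{Merhav}
N.~Merhav, ``List decoding---random coding exponents and expurgated exponents,'' arXiv:1311.7298, 2013.

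\bibitem{BD}
M.~Bondaschi and M.~Dalai, ``A revisitation of low-rate bounds on the reliability function of discrete memoryless channels for list decoding,'' arXiv:1912.04411, 2019.

\end{thebibliography}

\end{document}
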